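\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Mn}{M$^\natural$}
\newcommand{\Ln}{L$^\natural$}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Periodic convexity in multiobjective optimization\\ with M-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the simultaneous minimization of an \Mn-convex function and $m$ linear functions with coefficients in $\{0,\dots,\Delta\}$. The trade-off is known to be convex for $m=\Delta=1$, but it is not convex in general. First, we prove that it is always convex on each residue class modulo an integer that depends only on $m$ and $\Delta$. We determine the least such integer for all but finitely many pairs $(m,\Delta)$. As consequences, the weighting method with a congruence constraint reaches every Pareto optimal point, and two-stage programs with \Mn-convex recourse are fixed-parameter tractable. We also prove periodic convexity for all sums of integrally convex functions, where the period must depend on the dimension. Finally, we show that a single parity condition suffices for an \Mn-convex function and two binary objectives.
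\end{abstract}

\section{Introduction}

The weighting method treats a multiobjective problem by minimizing positive combinations of the objectives. The Pareto optimal points that it finds are called supported. The method suits continuous convex problems because the best value of one objective is a convex function of the others. In discrete problems this convexity is usually lost, and non-supported points appear even when all objectives are linear~\cite{Ehr05}.

Gorski, Klamroth, and Sudhoff~\cite{GKS23} found an exception. For two linear objectives on a matroid, one of them with binary coefficients, every Pareto optimal point is supported. Building also on~\cite{GT84,Tak23}, Fukuda, Iwata, and Nakagawa~\cite{FIN25} replaced the other objective by an arbitrary \Mn-convex function $g$. Their result rests on the convexity of the value function
\begin{equation}\label{eq:value}
  \varphi(\beta):=\min\{g(x)\mid Wx=\beta\}
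\end{equation}
when $W$ is a single binary row. They leave open the cases of several binary objectives and of \Ln-convex functions. Two binary rows already produce non-supported points (see Section~\ref{sec:two}), so the question is what structure takes the place of convexity.

A candidate comes from integer programming. Cslovjecsek et al.~\cite{CKL24} showed that integer cones are convex on the residue classes of a suitable modulus, and Eisenbrand and Rothvoss~\cite{ER26} extended this to linear objectives. Ligthart~\cite{Lig26} proved it for~\eqref{eq:value} with separable convex $g$, and called the property \emph{periodic convexity}. For $m$ rows with entries bounded by $\Delta$, his period is $2^{\mathcal O((\sqrt m\Delta)^m)}$, and he notes the lower bound $2^{\Omega(\Delta^m)}$. These ideas led to fixed-parameter algorithms for 4-block integer programs~\cite{JOW26,KLL26}. Ligthart's proof uses the fact that any sign-compatible part of the difference of two solutions can be moved from one to the other without increasing the total cost. This fails already for matroid bases. For those, Eisenbrand, Rohwedder, and W\k{e}grzycki~\cite{ERW24} obtained sensitivity and proximity bounds, but to our knowledge periodic convexity was unknown even without costs.

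In this paper, we prove periodic convexity for all \Mn-convex functions and identify the periods. The differences of the columns of $W$ define an explicit integer $\kappa(W)$. We show that an integer $M\ge(2m\Delta)^{48m^3}$ is a period for every \Mn-convex $g$ \emph{if and only if} it is a multiple of $\kappa(W)$ (Theorem~\ref{th:main}). The number of variables plays no role. This gives the least period valid for all matrices with $m$ rows and entries in $\{0,\dots,\Delta\}$, apart from finitely many pairs $(m,\Delta)$ (Theorem~\ref{th:exact}). For instance, it equals $\lcm(1,\dots,\Delta)$ for $m=1$ and $\Delta\ge512$. It follows that every Pareto optimal point is supported within its residue class (Theorem~\ref{th:weight}). We also extend the two-stage tractability results of~\cite{ER26,Lig26} to \Mn-convex recourse (Theorem~\ref{th:twostage}).

The proof uses only a long-step form of the exchange axiom. We show that integrally convex functions, after a regularization, satisfy such an axiom as well. This gives periodic convexity for all their sums, including \Ln-convex functions, with a period that necessarily grows with the dimension (Theorem~\ref{th:ic}). Lastly, for an \Mn-convex function and two binary objectives, we show that $\varphi$ consists of just two interlaced convex functions (Theorem~\ref{th:two}).

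The paper is organized as follows. Section~\ref{sec:pre} collects definitions and known facts. Section~\ref{sec:main} proves the main theorem and its consequences. Section~\ref{sec:ic} treats integrally convex functions, and Section~\ref{sec:two} treats two binary objectives. Section~\ref{sec:end} states the remaining questions.

\section{Preliminaries}\label{sec:pre}

Let $E$ be a finite set and $\overline\R:=\R\cup\{+\infty\}$. We write $\chi_S$ for the characteristic vector of $S\subseteq E$, $\chi_e$ for a unit vector, and $x(S):=\sum_{e\in S}x(e)$. The set of integer combinations of a set $B$ of vectors is $\Z B$. For $g\colon\Z^E\to\overline\R$, we put $\dom g:=\{x\mid g(x)<+\infty\}$. A function given on a subset of $\Z^E$ is understood to be $+\infty$ elsewhere. We call $g$ \emph{coercive} if $\{x\mid g(x)\le\gamma\}$ is finite for every $\gamma\in\R$.

\subsection{Discrete convex functions}

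A function $h\colon\Z^E\to\overline\R$ with $\dom h\neq\varnothing$ is \emph{M-convex} if it satisfies the following exchange axiom. Whenever $x,y\in\dom h$ and $y(u)>x(u)$, some $v$ with $y(v)<x(v)$ satisfies
\[
  h(x)+h(y)\ge h(x+\chi_u-\chi_v)+h(y-\chi_u+\chi_v).
\]
A function $g$ is \emph{\Mn-convex} if its \emph{lift} $(-x(E),x)\mapsto g(x)$, which has an additional coordinate indexed by $0$, is M-convex. M-convex functions are \Mn-convex.

A function $g$ is \emph{convex extensible} if it agrees on $\Z^E$ with a convex function on $\R^E$. Let $\tilde g(x)$ be the minimum of $\sum_i\alpha_ig(y_i)$ over all convex combinations $x=\sum_i\alpha_iy_i$ of integer points with $\|y_i-x\|_\infty<1$. If $\tilde g$ is convex, then $g$ is \emph{integrally convex}. Such a function is convex extensible, and $\tilde g$ is its largest convex extension.

We use the following standard facts. See \cite[Chapters~3, 6, and~7]{Mur03} for the first three and \cite{FT90,MMTT19} for the last.
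\begin{itemize}
\item[(F1)] M-convexity and \Mn-convexity are preserved by restriction to an integer box, direct sums, and addition of linear functions. They are also preserved by convolution, $x\mapsto\inf_y\{g_1(y)+g_2(x-y)\}$, and by aggregation along a partition $(E_i)$ of $E$, $\xi\mapsto\inf\{g(x)\mid x(E_i)=\xi(i)\text{ for all }i\}$. Minimizing over some coordinates preserves \Mn-convexity. In each case the result is assumed to have a nonempty domain and to avoid $-\infty$.
\item[(F2)] A sum of univariate convex functions of the quantities $x(E_i)$ is \Mn-convex. A finite separable convex function restricted to $\{x\mid x(E)=0\}$ is M-convex.
\item[(F3)] \Mn-convex and \Ln-convex functions are integrally convex. Restriction to an integer box preserves integral convexity. The \Ln-convex functions with domain $\{0,1\}^E$ are the submodular set functions.
\item[(F4)] A function $g\colon\Z^E\to\R$ is integrally convex if $2\tilde g((x+y)/2)\le g(x)+g(y)$ for all integer $x,y$ with $\|x-y\|_\infty=2$.
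\end{itemize}

\subsection{Multiobjective optimization}

For $W\in\Z^{m\times E}$, we consider the problem
\begin{align}
  \min\quad&(g(x),\,Wx)\tag{P}\label{prob}\\
  \text{s.t.}\quad&x\in\dom g,\nonumber
\end{align}
which has $m+1$ objectives. A feasible point $x^*$ is \emph{Pareto optimal} if $(g(x),Wx)\le(g(x^*),Wx^*)$ holds only with equality. A point is \emph{supported within} a set $X$ if it minimizes $g(x)+\inner{\lambda}{Wx}$ over $X$ for some $\lambda$ with strictly positive components.

\subsection{Periodic convexity}

\begin{definition}\label{def:periodic}
Let $\Gamma\subseteq\Z^m$ be a lattice of rank $m$. The pair $(g,W)$ is \emph{convex modulo} $\Gamma$ if the following holds. For all $\beta\in\Z^m$, $y_1,\dots,y_k\in\dom g$, and $\alpha_1,\dots,\alpha_k\ge0$ such that
\[
  Wy_i\in\beta+\Gamma\ \text{ for all }i,\qquad \sum_i\alpha_i=1,\qquad \sum_i\alpha_iWy_i=\beta,
\]
there is $x\in\Z^E$ with $Wx=\beta$ and $g(x)\le\sum_i\alpha_ig(y_i)$. A positive integer $M$ is a \emph{period of} $W$ if $(g,W)$ is convex modulo $M\Z^m$ for every \Mn-convex function $g$ on $\Z^E$.
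\end{definition}

When the minima in~\eqref{eq:value} are attained, the condition says that $\varphi$ is convex extensible on every coset of $\Gamma$. For the indicator function of the bases of a matroid, it says that the weight vectors lying in a coset are all the points of that coset in their convex hull.

To verify the condition, we may restrict $g$ to a box containing $y_1,\dots,y_k$. Hence it suffices to consider bounded domains. The next lemma then lets us pass to finite-valued functions.

\begin{lemma}\label{lem:limit}
Let $g_1\le g_2\le\cdots$ be coercive functions converging pointwise to $g$. If every $(g_C,W)$ is convex modulo $\Gamma$, then so is $(g,W)$.
\end{lemma}
\begin{proof}
The sets $\{x\mid Wx=\beta,\ g_C(x)\le\sum_i\alpha_ig(y_i)\}$ are finite, nonempty, and decreasing in $C$. A point in their intersection has the required property.
\end{proof}

\section{Multiobjective optimization with \Mn-convex and linear functions}\label{sec:main}

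For a finite set $D\subseteq\Z^m$, let $\kappa(D)$ be the least positive integer $M$ such that
\begin{equation}\label{eq:kappa}
  M\Z^m\cap\spn B\subseteq\Z B\quad\text{for every linearly independent }B\subseteq D.
\end{equation}
It is the least common multiple of the exponents of the finite groups $(\Z^m\cap\spn B)/\Z B$, and \eqref{eq:kappa} holds exactly for the multiples of $\kappa(D)$. Let $w_e$ denote the columns of $W$, put $w_0:=0$, and define
\[
  D(W):=\{w_u-w_v\mid u,v\in E\cup\{0\}\},\qquad \kappa(W):=\kappa(D(W)).
\]
Our goal is to show that \eqref{eq:kappa} is the only requirement on a large period.

We first isolate the property that the proof needs. Let $\cL\subseteq\Z^V$ be a lattice, $\|\cdot\|$ a norm on $\R^V$, and $c$ a positive integer. Let $R=-R$ be a finite set of generators of $\cL$, called \emph{moves}, each of norm at most one. For $h\colon\cL\to\R$, write $h(x;r):=h(x+r)-h(x)$.

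\begin{definition}\label{def:long}
A function $h\colon\cL\to\R$ has the \emph{long exchange property} with constant $c$ if, for all $x,y\in\cL$ and all positive integers $T$ with $\|y-x\|\ge cT$, there is a move $r$ such that, for $t=1,\dots,T$,
\begin{itemize}
\item[\rm(i)] $\|y-tr-x\|\le\|y-x\|-t/c$,
\item[\rm(ii)] $h(y-tr;r)\ge h(z;r)$ for every $z\in\cL$ with $\|z-x\|\le T$.
\end{itemize}
\end{definition}

Thus one move can be repeated many times from $y$ toward $x$, and each repetition saves at least as much as the opposite move costs anywhere near $x$. Repeated exchanges of a single kind are also central to~\cite{ERW24}. The counting in the next proof is in the spirit of the proximity theorem of Moriguchi, Murota, and Shioura~\cite{MMS02}.

\begin{lemma}\label{lem:long}
Let $N:=|V|\ge2$, $\cL:=\{x\in\Z^V\mid x(V)=0\}$, and $\|x\|:=\|x\|_1/2$. Let the moves be $r_{uv}:=\chi_u-\chi_v$ for $u\ne v$. Then every M-convex function $h\colon\cL\to\R$ has the long exchange property with constant $2N^2$.
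\end{lemma}
\begin{proof}
Put $r_{uu}:=0$. For a move $r=r_{uv}$, all $z\in\cL$, and all $w\in V$, we have
\begin{equation}\label{eq:mono}
  h(z+r';r)\ge h(z;r)\qquad\text{if }r'\in\{r_{uw},r_{wv}\}.
\end{equation}
Indeed, for $r'\ne0$, apply the exchange axiom to $z$ and $z+r+r'$, at the element $u$ if $r'=r_{uw}$ and at $v$ if $r'=r_{wv}$. Every possible exchange produces the pair $z+r$, $z+r'$.

Let $\|y-x\|\ge2N^2T$, and choose $u$ with $y(u)-x(u)\ge2NT$. Set $x_0:=x$ and $y_0:=y$. For $j=0,\dots,NT-1$, we have $y_j(u)>x_j(u)$, so the exchange axiom gives $v_j$ with
\[
  y_j(v_j)<x_j(v_j)\quad\text{and}\quad h(x_j;r_{uv_j})\le h(y_j-r_{uv_j};r_{uv_j}).
\]
We continue with $x_{j+1}:=x_j+r_{uv_j}$ and $y_{j+1}:=y_j-r_{uv_j}$.

Some $v\neq u$ occurs at least $T+1$ times among the $v_j$. Let $j$ be its $(T+1)$-st occurrence and $r:=r_{uv}$. Then $x_j=x+Tr+d$ and $y_j=y-Tr-d$, where $d$ is a sum of moves $r_{uw}$ with $w\ne v$. By~\eqref{eq:mono},
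\[
  h(x+Tr;r)\le h(x_j;r)\le h(y_j-r;r)\le h(y-tr;r)\qquad(t=1,\dots,T).
\]
If $\|z-x\|\le T$, then $z-x$ is a sum of at most $T$ moves. Since $r-r_{ab}=r_{ua}+r_{bv}$, the vector $x+Tr-z$ is a sum of vectors $r'$ as in~\eqref{eq:mono}. Hence $h(z;r)\le h(x+Tr;r)$, which proves~(ii).

Finally, $y_j(v)<x_j(v)$ means that $y(v)-x(v)<-2T$. Together with the choice of $u$, this gives $\|y-tr-x\|=\|y-x\|-t$, which proves~(i).
\end{proof}

We return to the setting of Definition~\ref{def:long}. Let $W\in\Z^{m\times V}$, and let $\Delta$ be a positive integer with $\|Wx\|_\infty\le\Delta\|x\|$ for all $x\in\cL$. Put
\[
  \delta:=m!\,\Delta^m,\qquad K:=(2cm\delta)^3.
\]
We call $B\subseteq R$ \emph{independent} if the family $(Wb)_{b\in B}$ is linearly independent.

\begin{lemma}\label{lem:cramer}
For each independent $B$ there is an integer $q_B$ with $1\le q_B\le\delta$ such that the following hold for all $x\in\cL$ and all positive integers $M$.
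\begin{itemize}
\item[\rm(i)] If $Wx=\sum_{b\in B}\gamma_bWb$, then each $q_B\gamma_b$ is an integer of absolute value at most $\delta\|x\|$.
\item[\rm(ii)] If $Wx\in\spn WB+M\Z^m$ and $\delta\|x\|<M$, then $Wx\in\spn WB$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q_B$ be the absolute value of a nonzero maximal minor of the matrix $WB$, with $q_\varnothing:=1$. Every minor of $[\,WB\ \,Wx\,]$ that uses the last column has absolute value at most $\delta\|x\|$. So (i) is Cramer's rule. In (ii), the minors of order $|B|+1$ are multiples of $M$, and therefore vanish.
\end{proof}

The following proposition is the core of the paper. We walk from each given point toward an optimal solution, stop at a suitable distance, and repair the remaining violation of the constraint. After a suitable linear function is subtracted, the savings along the walk pay for the repair.

\begin{proposition}\label{prop:core}
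Let $h\colon\cL\to\R$ be coercive and have the long exchange property with constant $c$. If $M$ is a multiple of $\kappa(WR)$ and $M\ge K^{m^2+m+2}$, then $(h,W)$ is convex modulo $M\Z^m$.
\end{proposition}
\begin{proof}
Take $\beta$, $y_i$, and $\alpha_i$ as in Definition~\ref{def:periodic}. Minimizing $\sum_i\alpha_ih(y_i)$ over the admissible $\alpha$ is a linear program with $m+1$ equations, so we may assume $k\le m+1$.

Let $U:=\spn WR$. We have $\beta-Wy_1\in M\Z^m\cap U$, and \eqref{eq:kappa} for a basis of $U$ shows that $\beta\in W\cL$. By coercivity, $h$ has a minimizer subject to $Wx=\beta$. After translating this minimizer to the origin and subtracting a constant from $h$, we have $\beta=0$, $Wy_i\in M\Z^m$, and
\begin{equation}\label{eq:opt}
  h(x)\ge h(0)=0\quad\text{whenever }Wx=0.
\end{equation}
It remains to prove $\sum_i\alpha_ih(y_i)\ge0$.

\medskip\noindent\emph{Step 1: multipliers.}
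For a positive integer $T$, define
\begin{align*}
  \sigma_T(r)&:=\max\{h(z;r)\mid z\in\cL,\ \|z\|\le T\},\\
  \Lambda_T&:=\{\lambda\in U\mid\inner{\lambda}{Wr}\le\sigma_T(r)\text{ for all }r\in R\}.
\end{align*}
Both are nondecreasing in $T$, and $\Lambda_T$ is bounded because $R=-R$. We claim that $\Lambda_{T_*}\neq\varnothing$ for $T_*:=(m+1)\delta$.

Otherwise, by Farkas' lemma, some extreme ray $\gamma$ of the cone $\{\gamma\ge0\mid\sum_r\gamma_rWr=0\}$ satisfies $\sum_r\gamma_r\sigma_{T_*}(r)<0$. Its support consists of an independent set and one more move. By Lemma~\ref{lem:cramer}(i), we can scale $\gamma$ to an integer vector with $\sum_r\gamma_r\le T_*$. Performing these moves one by one from the origin gives $h(\sum_r\gamma_rr)\le\sum_r\gamma_r\sigma_{T_*}(r)<0$, contrary to~\eqref{eq:opt}.

\medskip\noindent\emph{Step 2: walks.}
For each $y\in\{y_1,\dots,y_k\}$, we construct points $y^j$ and independent sets $B^j$, starting from $y^0:=y$ and $B^0:=\varnothing$. While $\|y^j\|\ge K$, we perform the following \emph{stage}~$j$. Put $T_j:=\lfloor\|y^j\|/c\rfloor$, so that $T_j\ge K/c\ge T_*$. Let $r_j$ be the move given by Definition~\ref{def:long} for $0$, $y^j$, and $T_j$.
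\begin{itemize}
\item If $Wr_j\notin\spn WB^j$, put $a_j:=T_j$ and $B^{j+1}:=B^j\cup\{r_j\}$. We call such a stage a \emph{pivot}.
\item Otherwise, put $a_j:=q_{B^j}$ and $B^{j+1}:=B^j$.
\end{itemize}
Then set $y^{j+1}:=y^j-a_jr_j$. Since $1\le a_j\le T_j$, we have
\begin{equation}\label{eq:walk}
  \|y^{j+1}\|\le\|y^j\|-a_j/c,\qquad h(y^j)-h(y^{j+1})\ge a_j\sigma_{T_j}(r_j).
\end{equation}
In particular, the walk terminates. The choice of $a_j$ and Lemma~\ref{lem:cramer}(i) give, by induction,
\begin{equation}\label{eq:lattice}
  W(y-y^j)\in\Z(WB^j).
\end{equation}

\medskip\noindent\emph{Step 3: a common scale.}
The $k$ walks contain at most $m(m+1)$ pivots in total. Hence there is $s\in\{K,K^2,\dots,K^{m^2+m+1}\}$ such that no pivot of any walk satisfies $s\le\|y^j\|<Ks$. Fix
\[
  T:=3m^2\delta^2s,\qquad\sigma:=\sigma_T.
\]
Note that $T\ge T_*$, $cT\le Ks$, and $\delta s<M$.

\medskip\noindent\emph{Step 4: centering.}
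Let $\lambda^*$ be the centroid of the nonempty polytope $\Lambda_T$, taken in its affine hull. Replace $h(x)$ by $h(x)-\inner{\lambda^*}{Wx}$, and update the quantities of Step~1 accordingly. This leaves $\sum_i\alpha_ih(y_i)$ unchanged, preserves \eqref{eq:opt} and \eqref{eq:walk}, and translates each polytope by $-\lambda^*$.

A convex body $P$ of dimension at most $m$ with centroid $0$ satisfies $-P\subseteq mP$, by the Minkowski--Radon inequality~\cite{BF34}. Thus the sublinear function $\nu(v):=\max\{\inner{\lambda}{v}\mid\lambda\in\Lambda_T\}$ satisfies
\begin{equation}\label{eq:nu}
  0\le\nu(Wr)\le\sigma(r),\qquad \nu(-Wr)\le m\,\sigma(r)\qquad(r\in R).
\end{equation}

We now show that $h(y)\ge0$ for each $y\in\{y_1,\dots,y_k\}$, which finishes the proof. Let $J$ be the first index with $\|y^J\|<s$, and put
\[
  z:=y^J,\qquad B:=B^J,\qquad S:=\sum_{b\in B}\sigma(b)\ge0.
\]

\medskip\noindent\emph{Step 5: the cost of the repair.}
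By~\eqref{eq:lattice}, we have $Wz\in\spn WB+M\Z^m$, so Lemma~\ref{lem:cramer}(ii) gives $Wz\in\spn WB$. Therefore $Wy\in M\Z^m\cap\spn WB$, and this set lies in $\Z(WB)$ by~\eqref{eq:kappa}. Using \eqref{eq:lattice} again, together with Lemma~\ref{lem:cramer}(i), we obtain
\begin{equation}\label{eq:defect}
  Wz=\sum_{b\in B}n_bWb,\qquad n_b\in\Z,\quad|n_b|\le\delta s.
\end{equation}

For $b\in B$, we claim that each of $Wb$ and $-Wb$ is the image of a sum of at most $(m+1)\delta$ moves whose $\sigma$-values add up to at most $(m+1)\delta\sigma(b)$. For $Wb$, use $b$ itself. For $-Wb$, linear programming duality gives
\[
  \nu(-Wb)=\min\Bigl\{\sum_r\gamma_r\sigma(r)\Bigm|\gamma\ge0,\ \sum_r\gamma_rWr=-Wb\Bigr\}.
\]
Take an optimal $\gamma$ with independent support $B'$, and let $q:=q_{B'}$. By Lemma~\ref{lem:cramer}(i), each $q\gamma_r$ is an integer not exceeding $\delta$. Use $q\gamma_r$ copies of each $r\in B'$ and $q-1$ further copies of $b$. These are at most $(m+1)\delta$ moves, and the image of their sum is $-Wb$. By~\eqref{eq:nu}, their total $\sigma$-value is at most $qm\sigma(b)+(q-1)\sigma(b)$. This proves the claim.

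By~\eqref{eq:defect}, we can therefore go from $z$ to a point in the kernel of $W$ by at most $m(m+1)\delta^2s$ moves, with total $\sigma$-value at most $(m+1)\delta^2sS\le TS$. Every point on the way has norm at most $s+m(m+1)\delta^2s\le T$, so each move $r$ increases $h$ by at most $\sigma(r)$. From~\eqref{eq:opt} we conclude that
\begin{equation}\label{eq:repair}
  h(z)\ge-TS.
\end{equation}

\medskip\noindent\emph{Step 6: the savings along the walk.}
By~\eqref{eq:walk}, we have $h(y)-h(z)\ge\sum_{j<J}a_j\sigma_{T_j}(r_j)$. We split this sum into two parts.

A stage with $\|y^j\|\ge cT$ has $T_j\ge T$, and contributes at least $a_j\sigma(r_j)\ge0$. By Step~3, every pivot $j<J$ has $\|y^j\|\ge Ks\ge cT$, and thus $a_j\ge Ks/c$. The moves of these pivots form $B$. Hence the stages with $\|y^j\|\ge cT$ contribute at least $(Ks/c)S$.

For the other stages, \eqref{eq:walk} gives $\sum a_j\le c^2T$. For each of them, $Wr_j$ is a combination of the vectors $Wb$, $b\in B$, with coefficients of absolute value at most $\delta$. So \eqref{eq:nu} yields $\nu(-Wr_j)\le m\delta S$. Taking any $\lambda\in\Lambda_{T_*}\subseteq\Lambda_T$, we get
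\[
  \sigma_{T_j}(r_j)\ge\sigma_{T_*}(r_j)\ge\inner{\lambda}{Wr_j}\ge-\nu(-Wr_j)\ge-m\delta S.
\]
Combining both parts with~\eqref{eq:repair}, we arrive at
\[
  h(y)\ge\Bigl(\frac{Ks}{c}-c^2m\delta T-T\Bigr)S
  =\bigl(8c^2m^3\delta^3-3c^2m^3\delta^3-3m^2\delta^2\bigr)sS\ge0.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $W\in\Z^{m\times E}$, and let $\Delta$ be a positive integer with $\|d\|_\infty\le\Delta$ for all $d\in D(W)$. Every period of $W$ is a multiple of $\kappa(W)$. Conversely, every multiple $M$ of $\kappa(W)$ with $M\ge(2m\Delta)^{48m^3}$ is a period of $W$.
\end{theorem}
\begin{proof}
Let $M$ be a period, let $B\subseteq D(W)$ be linearly independent, and let $\beta\in M\Z^m\cap\spn B$. Choose a positive integer $q$ with $q\beta\in\Z B$. Write each $b\in B$ as $Wr_b$, where $r_b=\chi_u-\chi_v$ with the convention $\chi_0=0$. Let $g$ be the indicator function of
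\[
  \Bigl\{\sum_{b\in B}t_br_b\Bigm|t_b\in\Z,\ |t_b|\le L\Bigr\}.
\]
It is a convolution of \Mn-convex indicator functions of segments, and hence \Mn-convex. For large $L$, both $0$ and $q\beta$ lie in $W(\dom g)$. Since $\beta$ lies between them, Definition~\ref{def:periodic} gives $\beta\in W(\dom g)\subseteq\Z B$. Thus \eqref{eq:kappa} holds.

For the converse, we may assume that $W\ne0$ and that $g$ is \Mn-convex with bounded domain. Let $V$ be the set of distinct vectors among $w_e$, $e\in E\cup\{0\}$. Then $2\le N:=|V|\le(\Delta+1)^m$. Aggregate the lift of $g$ along the classes of equal columns. By (F1), we obtain an M-convex function $h$ whose domain is a finite subset of the lattice $\cL$ of Lemma~\ref{lem:long}.

Define $W'\xi:=\sum_{v\in V}\xi(v)v$. The pairs $(g,W)$ and $(h,W')$ have the same value function. Moreover, $W'R=D(W)\setminus\{0\}$, and $\|W'\xi\|_\infty\le\Delta\|\xi\|$ because each $\xi\in\cL$ is a sum of $\|\xi\|$ moves.

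For $C=1,2,\dots$ and $\xi\in\cL$, put $h_C(\xi):=\min_\eta\{h(\eta)+C\|\xi-\eta\|\}$. These functions are finite on $\cL$ and coercive, and they increase pointwise to $h$. They are M-convex by (F1) and (F2), so Lemma~\ref{lem:long} applies with $c=2N^2$. We have
\[
  2cm\delta=N^2\cdot4\Delta^m\cdot m\,m!\le(2\Delta)^{2m}(2\Delta)^{2m}m^{2m}\le(2m\Delta)^{4m}.
\]
Since $m^2+m+2\le4m^2$, it follows that $K^{m^2+m+2}\le(2m\Delta)^{48m^3}$. Proposition~\ref{prop:core} and Lemma~\ref{lem:limit} complete the proof.
\end{proof}

Let $\mu(m,\Delta)$ be the least common period of all matrices with $m$ rows, entries in $\{0,\dots,\Delta\}$, and any number of columns. Put $\kappa_{m,\Delta}:=\kappa(\{-\Delta,\dots,\Delta\}^m)$. By Hadamard's inequality, this number divides $\lcm(1,\dots,\lfloor(\sqrt m\Delta)^m\rfloor)$, so it is at most $2^{\mathcal O((\sqrt m\Delta)^m)}$. We next observe that it almost always exceeds the threshold of Theorem~\ref{th:main}.

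\begin{theorem}\label{th:exact}
For all positive integers $m$ and $\Delta$, the number $\mu(m,\Delta)$ exists, is a multiple of $\kappa_{m,\Delta}$, and is less than $\kappa_{m,\Delta}+(2m\Delta)^{48m^3}$. For all but finitely many pairs $(m,\Delta)$,
\[
  \mu(m,\Delta)=\kappa_{m,\Delta}.
\]
In particular, equality holds for $\Delta=1$ and $m\ge23$, and $\mu(1,\Delta)=\lcm(1,\dots,\Delta)$ for $\Delta\ge512$.
\end{theorem}
\begin{proof}
Each matrix in question has $D(W)\subseteq\{-\Delta,\dots,\Delta\}^m$, with equality when all possible columns occur. So Theorem~\ref{th:main} gives the first statement. It also gives $\mu(m,\Delta)=\kappa_{m,\Delta}$ whenever $\kappa_{m,\Delta}\ge(2m\Delta)^{48m^3}$.

Define $a\in\Z^m$ by $a_1:=1$ and $a_{i+1}:=\Delta(a_1+\dots+a_i)$. The vectors $b_i:=\chi_{i+1}-\Delta(\chi_1+\dots+\chi_i)$ for $i<m$ are orthogonal to $a$, and together with $\chi_1$ they form a basis of $\Z^m$. By induction on $m$, every positive integer $q\le Q:=\Delta(\Delta+1)^{m-1}$ equals $\inner{a}{b_m}$ for some $b_m\in\{0,\dots,\Delta\}^m$. The group $\Z^m/\Z\{b_1,\dots,b_m\}$ is then cyclic of order $q$, so $q$ divides $\kappa_{m,\Delta}$.

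Hence $\kappa_{m,\Delta}\ge\lcm(1,\dots,Q)\ge2^{Q-1}$, where the last bound is from~\cite{Far09}. The inequality $Q-1\ge48m^3\log_2(2m\Delta)$ holds in the two stated ranges. Since $Q\ge2^{m-1}\Delta$, it fails for only finitely many pairs.
\end{proof}

We now turn to the weighting method. Bell and Shapiro~\cite{BS77} closed the duality gap of integer linear programs by group constraints that depend on the instance. In the next theorem, one modulus serves all \Mn-convex functions. Given $M$ and $\rho\in\Z^m$, let $\lceil\beta\rceil_\rho$ be the componentwise least vector of $\rho+M\Z^m$ that is at least $\beta$. If $W$ has entries in $\{0,\dots,\Delta\}$, then so does $[\,W\ I\,]$, and we may take $M=\mu(m,\Delta)$ below.

\begin{theorem}\label{th:weight}
Let $g$ be \Mn-convex with bounded domain, and let $M$ be a period of $[\,W\ I\,]$. A point $x^*$ is Pareto optimal for~\eqref{prob} if and only if it minimizes
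\begin{equation}\label{eq:scalar}
  g(x)+\varepsilon\inner{\mathbf 1}{Wx}+\inner{\lambda}{\lceil Wx\rceil_\rho}
\end{equation}
for some $\varepsilon>0$, $\lambda\in\R^m_+$, and $\rho\in\Z^m$. Moreover, every Pareto optimal $x^*$ is supported within $\{x\mid Wx\equiv Wx^*\pmod M\}$.
\end{theorem}
\begin{proof}
The function~\eqref{eq:scalar} is strictly increasing in each of the $m+1$ objectives, so its minimizers are Pareto optimal.

Conversely, let $x^*$ be Pareto optimal and put $\rho:=Wx^*$. Since $\dom g$ is finite, there is $\varepsilon>0$ such that $x^*$ minimizes $f(x):=g(x)+\varepsilon\inner{\mathbf 1}{Wx}$ subject to $Wx\le\rho$. Consider the linear program
\[
  \min\Bigl\{\sum_x\alpha_xf(x)\Bigm|\alpha\ge0,\ \sum_x\alpha_x=1,\ \sum_x\alpha_x\lceil Wx\rceil_\rho\le\rho\Bigr\},
\]
where $x$ ranges over $\dom g$. For a feasible $\alpha$, write the slack vector as a convex combination $\sum_l\alpha'_lu_l$ of points $u_l\in M\Z^m_+$. The images of the points $(x,\lceil Wx\rceil_\rho-Wx+u_l)$ under $[\,W\ I\,]$ lie in $\rho+M\Z^m$, and their average with weights $\alpha_x\alpha'_l$ is $\rho$.

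Apply Definition~\ref{def:periodic} to the \Mn-convex function $(x,u)\mapsto f(x)$ on $\dom g\times\Z^m_+$. We obtain $x'$ with $Wx'\le\rho$ and $\sum_x\alpha_xf(x)\ge f(x')\ge f(x^*)$. So the linear program has value $f(x^*)$. By duality, there is $\lambda\ge0$ with
\[
  f(x)+\inner{\lambda}{\lceil Wx\rceil_\rho-\rho}\ge f(x^*)\quad\text{for all }x\in\dom g.
\]
Thus $x^*$ minimizes~\eqref{eq:scalar}. When $Wx\equiv\rho\pmod M$, this function equals $g(x)+\inner{\lambda+\varepsilon\mathbf 1}{Wx}$, which proves the last statement.
\end{proof}

\subsection*{Application to two-stage optimization}

Suppose that a decision $t$ fixes the values of the linear objectives in $n$ scenarios, each with its own \Mn-convex cost. For example, a scenario may ask for a cheapest spanning tree with prescribed numbers of edges in $m$ overlapping classes. The problem is
\begin{align}
  \min\quad&\inner{p}{t}+\textstyle\sum_{j=1}^ng_j(x_j)\tag{TS}\label{prob:ts}\\
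  \text{s.t.}\quad&U_jt+W_jx_j=\beta_j,\quad x_j\in\dom g_j\quad(j=1,\dots,n),\nonumber\\
  &t\in\Z^k,\quad\|t\|_\infty\le L,\nonumber
\end{align}
where $W_j\in\{0,\dots,\Delta\}^{m\times E_j}$ and all data are integral. Each $g_j$ is an integer-valued \Mn-convex function, given by an evaluation oracle and a point of its domain. The number $L$ also bounds, in absolute value, the entries of $p$, $U_j$, and $\beta_j$, the coordinates of points in $\dom g_j$, and the finite values of $g_j$.

We follow the residue-guessing scheme of~\cite{CKL24,ER26,Lig26} and use two known algorithms.
\begin{itemize}
\item[(A1)] A finite convex extensible function on $\Z^k$ can be minimized over a box of side $L$ with $2^{\mathcal O(k^2\log k)}(\log L)^{\mathcal O(1)}$ operations and evaluations~\cite{VGZC20}; see also \cite[Lemma~18]{Lig26}.
\item[(A2)] A sum of two \Mn-convex functions, given as above, can be minimized in time polynomial in the dimension and $\log L$~\cite{IMM05}.
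\end{itemize}

\begin{theorem}\label{th:twostage}
For some computable function $F$, problem~\eqref{prob:ts} can be solved with $F(k,m,\Delta)\cdot(\sum_j|E_j|+\log L)^{\mathcal O(1)}$ arithmetic operations and oracle calls.
\end{theorem}
\begin{proof}
Put $C:=2(kL^2+nL)+1$ and $\varphi_j(\beta):=\min_x\{g_j(x)+C\|\beta-W_jx\|_1\}$. The penalty $C$ exceeds the range of the objective. So minimizing
\[
  \Phi(t):=\inner{p}{t}+\sum_j\varphi_j(\beta_j-U_jt)
\]
over $\|t\|_\infty\le L$ either solves~\eqref{prob:ts} or shows that it is infeasible.

Each $\varphi_j$ is the value function of the \Mn-convex function $g_j(x)+C\|u\|_1$ for the matrix $[\,W_j\ I\,]$. Theorem~\ref{th:main} gives a common period $M$ of these matrices, computable from $m$ and $\Delta$. Hence $\tau\mapsto\Phi(\rho+M\tau)$ is finite and convex extensible for each of the $M^k$ residues $\rho$, and (A1) applies.

It remains to evaluate $\varphi_j$. Write $W_j=W'\pi$, where $\pi$ adds up the coordinates with equal columns and has at most $(\Delta+1)^m$ rows. Since $\|W'\xi\|_1\le m\Delta\|\xi\|_1$, we have
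\[
  \varphi_j(\beta)=\min_\xi\{h(\xi)+C\|\beta-W'\xi\|_1\},\quad
  h(\xi):=\min_x\{g_j(x)+Cm\Delta\|\pi x-\xi\|_1\}.
\]
The first minimum is attained at an integer $\xi$ with $\|\xi\|_\infty\le|E_j|L$. The function $h$ is finite and \Mn-convex by (F1), hence convex extensible, so (A1) computes this minimum. By (F2), algorithm (A2) computes each value of $h$ together with a minimizer $x$.
\end{proof}

\section{Multiobjective optimization with integrally convex and linear functions}\label{sec:ic}

In this section, we derive the long exchange property from the geometry of the convex extension. Let $D\subseteq\Z^E$ be a finite set containing the unit vectors. Let $A\subseteq\Z^E$ be a finite set containing the unit vectors and a normal vector of every hyperplane spanned by vectors of $D$. We call $d,d'\in\R^E$ \emph{compatible} if $\inner{a}{d}\inner{a}{d'}\ge0$ for all $a\in A$.

We say that $g$ is \emph{of type} $D$ if it is convex extensible, its domain is nonempty and bounded, and for every $p\in\R^E$ the affine hull of $\argmin(g-\inner{p}{\cdot})$ is a translate of a subspace spanned by vectors of $D$. Let $\bar g$ be its largest convex extension, and put
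\[
  g_C(x):=\min_{y\in\R^E}\{\bar g(y)+C\|x-y\|_1\}\qquad(C=1,2,\dots).
\]
The function $\bar g$ is polyhedral with compact domain. Hence the $g_C$ are finite polyhedral convex functions. Their restrictions to $\Z^E$ are coercive and increase pointwise to $g$.

\begin{lemma}\label{lem:super}
If $g$ is of type $D$ and $d,d'$ are compatible, then for all $x\in\R^E$,
\begin{equation}\label{eq:super}
  g_C(x+d+d')+g_C(x)\ge g_C(x+d)+g_C(x+d').
\end{equation}
\end{lemma}
\begin{proof}
The cells of the subdivision of $\R^E$ induced by $g_C$ are the nonempty sets
\[
  \argmin(g_C-\inner{p}{\cdot})=\argmin(\bar g-\inner{p}{\cdot})+\argmin(C\|\cdot\|_1-\inner{p}{\cdot}).
\]
The first summand is the convex hull of $\argmin(g-\inner{p}{\cdot})$. The second is a cone generated by signed unit vectors. So every cell of codimension one has a normal vector in $A$.

Let $x$ lie outside a suitable finite union of hyperplanes. Then $g_C$ is differentiable at $x$ and $x+d$, and the segment between them changes cells only by crossing cells of codimension one transversally in their relative interiors. At each crossing, the gradient jumps by $\gamma a$ for some $a\in A$ with $\inner{a}{d}\ne0$. Convexity gives $\gamma\inner{a}{d}\ge0$, and compatibility then gives $\gamma\inner{a}{d'}\ge0$.

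Therefore, the continuous piecewise linear function $x\mapsto g_C(x+d)-g_C(x)$ has a nonnegative derivative in direction $d'$ on each full-dimensional piece. It is thus nondecreasing in that direction, which is~\eqref{eq:super}.
\end{proof}

The moves in the next proof generate the integer points of the cones cut out by $A$. Such generators were used in~\cite{MSW04} for sums of convex functions of linear forms. Lemma~\ref{lem:super} makes them available without such a representation.

\begin{theorem}\label{th:ic}
For every $W\in\Z^{m\times E}$ there is a positive integer $M$ such that $(g,W)$ is convex modulo $M\Z^m$ whenever $g$ is a finite sum of integrally convex functions on $\Z^E$.
\end{theorem}
\begin{proof}
We may assume that each summand $f$ has a bounded domain. We first check that $f$ is of type $D:=\{-1,0,1\}^E$. Let $X:=\argmin(f-\inner{p}{\cdot})$. Since $\bar f=\tilde f$, the convex hull of $X$ is covered by the convex hulls of the subsets of $X$ that lie in a unit cube. One of these finitely many subsets has the same affine hull as $X$, and its differences lie in $D$.

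Let $h$ be the sum of the functions $f_C$ over all summands, restricted to $\cL:=\Z^E$. It is coercive and satisfies~\eqref{eq:super}. By Proposition~\ref{prop:core} and Lemma~\ref{lem:limit}, it suffices to prove the long exchange property for $h$, with a norm, moves, and a constant that depend only on $E$.

Each choice of signs $\epsilon_a\in\{\pm1\}$ defines a rational cone $\{x\mid\epsilon_a\inner{a}{x}\ge0\text{ for all }a\in A\}$. By Gordan's lemma, its integer points form a finitely generated monoid. Let $R=-R$ be a finite set of nonzero integer vectors that contains generators for each of these monoids. Define
\[
  \theta:=\max_{r\in R}\sum_{a\in A}|\inner{a}{r}|,\qquad
  \|x\|:=\frac1\theta\sum_{a\in A}|\inner{a}{x}|,\qquad c:=(\theta+1)|R|.
\]
This norm is additive on each cone, and $1/\theta\le\|r\|\le1$ for $r\in R$.

Let $\|y-x\|\ge cT$. Write $y-x=\sum_rn_rr$ with nonnegative integers $n_r$, using only moves from one cone. Some move $r$ has $n_r\ge(\theta+1)T$. For $1\le t\le T$, additivity gives $\|y-tr-x\|=\|y-x\|-t\|r\|$, which proves condition~(i).

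Now let $\|z-x\|\le T$ and $d:=y-tr-z$. If $a\in A$ and $\inner{a}{r}>0$, then
\[
  \inner{a}{d}=\inner{a}{y-x-tr}-\inner{a}{z-x}\ge(n_r-t)-\theta T\ge0.
\]
The case $\inner{a}{r}<0$ is symmetric. Hence $d$ and $r$ are compatible, and \eqref{eq:super} gives $h(y-tr;r)\ge h(z;r)$. This is condition~(ii).
\end{proof}

For example, the convolution of two integrally convex functions need not be convex extensible~\cite{Mur21}. Taking $W=[\,I\ I\,]$ shows that, for bounded domains, it is convex extensible on the residue classes of a modulus depending only on the dimension.

The dependence on the dimension cannot be removed, even for an \Ln-convex function and one binary objective. Let $g(x):=-x(E)^2$ on $\{0,1\}^E$, which is submodular, and let $Wx:=x(E)$. Then $\varphi(k)=-k^2$ for $0\le k\le|E|$, and every feasible point is Pareto optimal. Since $\varphi$ is strictly concave, convexity modulo $M\Z$ forces $M>|E|/2$.

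\section{Triobjective optimization with \Mn-convex and two binary linear functions}\label{sec:two}

We finally consider $W\in\{0,1\}^{2\times E}$, the first case left open in~\cite{FIN25}. Non-supported points do occur here. Let the four columns of $W$ be the vectors of $\{0,1\}^2$, and let $\dom g$ consist of the characteristic vectors of the two-element subsets. Put $g(x):=-2\inner{\mathbf1}{Wx}$, and add $1$ if $Wx=(1,1)$.

Apart from the linear term, the three partitions of $E$ into two pairs have total values $2$, $0$, and $0$. The minimum is attained twice, so $g$ is M-convex. The objective vector $(-3,1,1)$ is Pareto optimal. It is not supported, since it is dominated by the midpoint of the attained vectors $(-2,1,0)$ and $(-6,1,2)$.

The next theorem shows that parity is the only obstruction. By the example, the index of its lattice is the smallest possible.

\begin{theorem}\label{th:two}
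Let $g$ be \Mn-convex and $W\in\{0,1\}^{2\times E}$. Then $(g,W)$ is convex modulo $\Gamma:=\{\beta\in\Z^2\mid\beta_1+\beta_2\text{ is even}\}$. In particular, $\mu(2,1)=2$. If $\dom g$ is bounded, then every Pareto optimal $x^*$ is supported within $\{x\mid Wx\in Wx^*+\Gamma\}$.
\end{theorem}
\begin{proof}
We may assume that $\dom g$ is bounded. Aggregate equal columns and minimize over the coordinates with zero columns. By (F1), we may then assume that $E=\{1,2,3\}$ and $Wx=(x_1+x_3,\,x_2+x_3)$, where the coordinate of an absent column is fixed to zero.

Let $D$ consist of the vectors $\pm\chi_u$ and $\chi_u-\chi_v$. By the exchange axiom, any two minimizers of $g-\inner{p}{\cdot}$ are joined by a path of minimizers with steps in $D$. So $g$ is of type $D$. Every hyperplane spanned by vectors of $D$ has the form $x(S)=0$, and we take $A:=\{\chi_S\mid\varnothing\ne S\subseteq E\}$. By Lemma~\ref{lem:limit}, it suffices to treat the functions $g_C$ of Section~\ref{sec:ic}.

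Fix $x^0\in\Z^3$. The integer points $x$ with $Wx\in Wx^0+\Gamma$ are the points $x^0+Pt$ with $t\in\Z^3$, where
\[
  Pt:=(t_2+t_3,\ t_3-t_2,\ t_1-t_3),\qquad WPt=(t_1+t_2,\ t_1-t_2).
\]
Put $G(t):=g_C(x^0+Pt)$ and $\psi(t_1,t_2):=\min_{t_3\in\Z}G(t)$. We must show that $\psi$ is convex extensible.

The seven linear forms $\inner{a}{Pt}$ with $a\in A$ are
\[
  t_3\pm t_2,\qquad t_1\pm t_3,\qquad t_1\pm t_2,\qquad 2t_3.
\]
For $d\in\Z^3$, obtain $d^-$ and $d^+$ by rounding each coordinate of $d/2$ toward zero and away from zero, respectively. Then $d^-+d^+=d$. Both roundings are odd nondecreasing maps. Hence, if one of the seven forms is nonnegative at $d$, it is nonnegative at $d^-$ and $d^+$, and likewise for nonpositive values. Thus $Pd^-$ and $Pd^+$ are compatible, and Lemma~\ref{lem:super} gives
\[
  G(t)+G(t+d)\ge G(t+d^-)+G(t+d^+).
\]
This is the directed midpoint inequality of Tamura and Tsurumi~\cite{TT21}. Choosing the third coordinates of $t$ and $t+d$ optimally, we obtain the same inequality for $\psi$. The two points on its right-hand side average to the midpoint $t+d/2$ and differ from it by at most $1/2$ in each coordinate. So $\psi$ is integrally convex by (F4), and hence convex extensible.

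Since $2\Z^2\subseteq\Gamma$, the integer $2$ is a period, and the example shows that $1$ is not always one. For the last statement, repeat the proof of Theorem~\ref{th:weight} with $x$ restricted to $Wx\in Wx^*+\Gamma$, with $Wx$ in place of $\lceil Wx\rceil_\rho$, and with $u_l\in2\Z^2_+$. That proof applies because $[\,W\ I\,]$ is again a binary matrix with two rows.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that the trade-off between an \Mn-convex function and any fixed number of linear objectives with bounded integer coefficients is convex on residue classes. The modulus is independent of the function and of the ground set, and all large periods are described by a divisibility condition.

We have not optimized the threshold in Theorem~\ref{th:main}, and we do not know whether $\mu(m,\Delta)=\kappa_{m,\Delta}$ holds for the finitely many remaining pairs. Another question concerns M-convex functions on jump systems, which describe nonbipartite matchings. Liu~\cite{Liu26} recently proved Jensen's inequality on their parity classes. By Proposition~\ref{prop:core}, a long exchange property for this class would be a route to the periodic convexity of their value functions.

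\begin{thebibliography}{99}\small
\bibitem{BS77} D.~E. Bell and J.~F. Shapiro. A convergent duality theory for integer programming. \emph{Oper. Res.}, 25:419--434, 1977.
\bibitem{BF34} T.~Bonnesen and W.~Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{CKL24} J.~Cslovjecsek, M.~Kouteck\'y, A.~Lassota, M.~Pilipczuk, and A.~Polak. Parameterized algorithms for block-structured integer programs with large entries. In \emph{Proc. SODA}, pages 740--751, 2024.
\bibitem{Ehr05} M.~Ehrgott. \emph{Multicriteria Optimization}. Springer, 2nd edition, 2005.
\bibitem{ERW24} F.~Eisenbrand, L.~Rohwedder, and K.~W\k{e}grzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. In \emph{Proc. FOCS}, 2024. arXiv:2404.03747.
\bibitem{ER26} F.~Eisenbrand and T.~Rothvoss. A parameterized linear formulation of the integer hull. In \emph{Proc. SODA}, 2026. arXiv:2501.02347.
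\bibitem{Far09} B.~Farhi. An identity involving the least common multiple of binomial coefficients and its application. \emph{Amer. Math. Monthly}, 116:836--839, 2009.
\bibitem{FT90} P.~Favati and F.~Tardella. Convexity in nonlinear integer programming. \emph{Ricerca Operativa}, 53:3--44, 1990.
\bibitem{FIN25} E.~H. Fukuda, S.~Iwata, and I.~Nakagawa. Biobjective optimization with M-convex functions. arXiv:2507.23423, 2025.
\bibitem{GT84} H.~N. Gabow and R.~E. Tarjan. Efficient algorithms for a family of matroid intersection problems. \emph{J. Algorithms}, 5:80--131, 1984.
\bibitem{GKS23} J.~Gorski, K.~Klamroth, and J.~Sudhoff. Biobjective optimization problems on matroids with binary costs. \emph{Optimization}, 72, 2023. arXiv:2108.00709.
\bibitem{IMM05} S.~Iwata, S.~Moriguchi, and K.~Murota. A capacity scaling algorithm for M-convex submodular flow. \emph{Math. Program.}, 103:181--202, 2005.
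\bibitem{JOW26} K.~Jansen, F.~Ohnesorge, and C.~Wambsganz. A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711, 2026.
\bibitem{KLL26} M.~Kouteck\'y, A.~Lassota, and K.~Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746, 2026.
\bibitem{Lig26} K.~Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.
\bibitem{Liu26} X.~Liu. Jensen's inequality on parity classes of jump M-convex functions. arXiv:2610.13965, 2026.
\bibitem{MMS02} S.~Moriguchi, K.~Murota, and A.~Shioura. Scaling algorithms for M-convex function minimization. \emph{IEICE Trans. Fundamentals}, E85-A:922--929, 2002.
\bibitem{MMTT19} S.~Moriguchi, K.~Murota, A.~Tamura, and F.~Tardella. Scaling, proximity, and optimization of integrally convex functions. \emph{Math. Program.}, 175:119--154, 2019.
\bibitem{Mur03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
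\bibitem{Mur21} K.~Murota. A survey of fundamental operations on discrete convex functions of various kinds. arXiv:1907.09161, 2019.
\bibitem{MSW04} K.~Murota, H.~Saito, and R.~Weismantel. Optimality criterion for a class of nonlinear integer programs. \emph{Oper. Res. Lett.}, 32:468--472, 2004.
\bibitem{Tak23} K.~Takazawa. An efficient algorithm for minimizing M-convex functions under a color-induced budget constraint. \emph{Oper. Res. Lett.}, 51:128--132, 2023.
\bibitem{TT21} A.~Tamura and K.~Tsurumi. Directed discrete midpoint convexity. \emph{Japan J. Indust. Appl. Math.}, 38:1--37, 2021.
\bibitem{VGZC20} S.~I. Veselov, D.~V. Gribanov, N.~Yu. Zolotykh, and A.~Yu. Chirkov. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. \emph{Discrete Appl. Math.}, 283:11--19, 2020.
\end{thebibliography}

\end{document}
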